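# Aggregation Below the Spanning-Tree Cost in Energy and Precision Constrained Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Decentralized Federated Learning (DFL), devices can average their parameters exactly by sending them up and down a Minimum Spanning Tree (MST). Gossip leaves a consensus error $\varepsilon$, and its energy grows as $\varepsilon$ decreases. We ask whether tolerating an error, however small, can save energy over the tree. We answer this on every weighted network, for linear schemes whose symbols are received with noise level $\sigma$. If $\sigma$ is at most a constant times $\varepsilon^2$, the minimum energy for long parameter vectors is exactly the Held–Karp bound, the linear relaxation of the traveling salesman problem. This value does not depend on $\varepsilon$ and can be almost half of the tree cost. For larger $\sigma$, the largest possible saving is of order $\varepsilon^4/\sigma^2$. Hence the tree remains asymptotically optimal until the symbols carry twice as many digits as the result, and further digits do not help. The proposed scheme lets collection and dissemination share the same symbols. It attains the cut-set bound on every linear channel, which also covers individual energy budgets and wireless broadcast.

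## I. Introduction

Decentralized Federated Learning (DFL) alternates between local training and parameter aggregation among neighboring devices. On a battery-powered device, energy spent on aggregation is no longer available for training. Yan and Li [1] therefore allocate local training rounds after first minimizing the aggregation energy. With known channels, they collect the parameters along a Minimum Spanning Tree (MST) and return the average along the same tree, at twice the weight of the MST. They compare this scheme with Ring-AllReduce, and with randomized gossip [2], which takes $\mathcal O(\ln\varepsilon^{-1})$ rounds to reach consensus error $\varepsilon$.

The factor of two is familiar from exact aggregation. It takes $2N-2$ one-way messages for each of $N$ devices to hear from all the others [3]. The same count per entry underlies the bandwidth optimality of ring all-reduce when entries are reduced separately [4], and current schedules for general topologies pack collection and dissemination trees [5], [6]. Zhou and Sun [7] allow coding across entries over a finite field. They give a cut-set bound and a tree-packing scheme, which differ by a factor approaching two on large rings and complete graphs. Networks with switches, including a coded example, are treated in [8]. Approximate averaging has been studied through its rate-distortion function [9], [10], where fewer bits are traded for a larger error.

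In [1], however, the size of a transmitted vector is fixed, so the energy is determined by the number of symbols on each link. The same holds for analog transmission at a fixed power and for hardware with a fixed word length. In this setting, one would expect a very accurate scheme to cost about as much as an exact one. To our knowledge, this has not been examined.

We show that the expectation fails whenever some link is cheaper than the MST path between its endpoints, and we determine how much precision is needed to exploit this. The contributions are as follows.

- We prove two lower bounds. Every accurate scheme costs at least the Held–Karp bound [11], even with continuous nonlinear encoders. With noise level $\sigma$, a linear scheme saves at most a fraction $\mathcal O(\varepsilon^4/\sigma^2)$ of the tree cost, for every vector length.
- We design a two-layer scheme that attains the cut-set bound on every linear channel once $\sigma\le c\varepsilon^2$. Thus, for approximate linear aggregation, the gap between tree packing and the cut-set bound closes at the cut-set bound.
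- We determine the minimum energy exactly for $\sigma\le c\varepsilon^2$, and the optimal saving up to network-dependent constants for larger $\sigma$. On a network containing a ring through all devices, with sufficient precision, the minimum number of symbols for vectors of length $k$ is exactly $N(k+1)-2$. The tree uses $2(N-1)k$.

Several ingredients are borrowed. The scheme combines superposition coding [12], cancellation of a device's own signal as in two-way relaying [13], and generic linear network codes [14]. The cut-rank condition comes from [15], and the rank argument in Lemma 3 is classical in decentralized control [16]. The jump at zero error reflects the difference between the rank and the border rank of a tensor of Strassen [17]. Rings are also known to halve the tree cost of equality testing, by a different mechanism [18]. We do not claim the zero-error case of our lower bound as a contribution, and our results do not address the finite-field question of [7].

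Section II gives the model and the problem. Section III presents the lower bounds. Section IV develops the scheme and solves the problem. Section V contains examples, and Section VI concludes.

## II. System Model and Problem Formulation

There are $N\ge2$ devices on a connected undirected graph $\mathcal G(\mathcal V,\mathcal E)$, where $\mathcal V=\{1,\dots,N\}$. After local training, device $i$ holds $\mathbf w_i\in\mathbb R^k$. Every device wants the average $\bar{\mathbf w}=\frac1N\sum_i\mathbf w_i$. An input is *admissible* if $\|\mathbf w_i\|^2\le k$ for all $i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

### A. Aggregation Over Wireless Networks

A scheme has a fixed sequence of transmissions $e=1,\dots,n$. In transmission $e$, device $s(e)$ sends a real symbol $x_e$ to a neighbor $r(e)$, which receives

$$y_e=x_e+\sigma\xi_e. \tag{1}$$

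The $\xi_e$ have mean zero and variance one, and are independent of each other and of the input. They model channel noise or subtractively dithered rounding.

The scheme is *linear*. That is, $x_e$ is a linear function of $\mathbf w_{s(e)}$ and of the values that $s(e)$ has already received. The output $\hat{\mathbf w}_i$ is a linear function of $\mathbf w_i$ and of all values received by $i$. These functions may mix different entries and may depend on the network. Tree aggregation, Ring-AllReduce and gossip with a given schedule are all of this form. For $\sigma=0$, this is the linear case of the real-number communication model of [19].

### B. Precision and Energy Model

Each device has unit average transmit power. If device $i$ sends $n_i$ symbols, we require that, for every admissible input,

$$\sum_{e:\,s(e)=i}\mathbb E[x_e^2]\le n_i. \tag{2}$$

A symbol therefore carries about $\log_2(1/\sigma)$ reliable binary digits.

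As in [1], sending a vector of $k$ symbols over a link costs $E_{ij}=E_{ji}>0$. If $kK_{ij}$ symbols are sent from $i$ to $j$, we call $K_{ij}$ the *load*. The energy of the scheme is $\sum_{(i,j)}E_{ij}K_{ij}$, summed over ordered pairs of neighbors.

### C. Problem Formulation

The consensus error is at most $\varepsilon$ if, for every admissible input,

$$\mathbb E\|\hat{\mathbf w}_i-\bar{\mathbf w}\|^2\le\varepsilon^2k,\qquad\forall i. \tag{3}$$

The problem is

$$E_k(\varepsilon,\sigma)\triangleq\min_{\text{linear schemes}}\ \sum_{(i,j)}E_{ij}K_{ij}\qquad\text{s.t. (2), (3)}. \tag{4}$$

Since learning models have many parameters, we study $E^*(\varepsilon,\sigma)\triangleq\limsup_{k\to\infty}E_k(\varepsilon,\sigma)$. Our lower bounds hold for every $k$, and our upper bounds hold up to an additive $\mathcal O(1/k)$.

## III. Lower Bounds on the Aggregation Energy

### A. Preliminaries

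Fix an MST. Let $E_{\rm MST}$ be its weight, and let $E_{\min}$ be the smallest link energy. Define

$$E_{\rm HK}\triangleq\min_{K\ge0}\ \sum_{(i,j)}E_{ij}K_{ij} \tag{5}$$

$$\text{s.t.}\quad\sum_{i\in U,\ j\notin U}K_{ij}\ge1,\qquad\forall\,\emptyset\ne U\subsetneq\mathcal V. \tag{5a}$$

For $N\ge3$, this value is the Held–Karp bound of the shortest-path metric [11], [20]. Our proofs use only the definition (5).

*Lemma 1: Suppose that, for every partition of $\mathcal V$ into $p\ge2$ parts, the total load between different parts is at least $\beta(p-1)$. Then the energy is at least $\beta E_{\rm MST}$.*

*Lemma 2: We have $\frac N{N-1}E_{\rm MST}\le E_{\rm HK}\le2E_{\rm MST}$. The second inequality is strict if and only if some link is cheaper than the MST path between its endpoints.*

*Proof: See Appendix F.* ∎

### B. Cut Bound

*Theorem 1: Let $\varepsilon<1/N$. The loads of every scheme satisfying (3) obey (5a), so*

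$$E_k(\varepsilon,\sigma)\ge E_{\rm HK}.$$

*Moreover, the scheme sends at least $N(k+1)-2$ symbols. For $\sigma=0$, these conclusions also hold with arbitrary continuous encoders and arbitrary decoders.*

*Proof: See Appendix A.* ∎

The count $N(k+1)-2$ also arises in one-way gossip that tolerates $k-1$ lost messages [21].

### C. Precision Bound

Theorem 1 leaves room for a saving of almost one half. The next theorem shows that any fixed saving requires $\sigma=\mathcal O(\varepsilon^2)$.

*Theorem 2: Let $0<\varepsilon\le\frac12N^{-3/2}$ and $\sigma>0$. For every $k$,*

$$E_k(\varepsilon,\sigma)\ge2E_{\rm MST}\Big(1-64N^7\,\frac{E_{\rm MST}}{E_{\min}}\cdot\frac{\varepsilon^4}{\sigma^2}\Big). \tag{6}$$

*In addition, $E_k(0,0)\ge2E_{\rm MST}$.*

*Proof: See Appendix B.* ∎

*Remark 1:* The proof writes the matrix family $\boldsymbol\lambda\mathbf 1^T-\mathbf 1\boldsymbol\lambda^T$, for $\boldsymbol\lambda\in\mathbb R^N$, approximately as a sum of rank-one terms, with one term per symbol. Up to changes of basis, this family is Strassen's tensor [17], whose rank is $2(N-1)$ and whose border rank is $N$. These are the numbers of symbols per entry on a tree and on a ring. Approximating a tensor below its rank needs large coefficients, and here those coefficients amplify the noise.

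## IV. Algorithm Design for Two-Layer Aggregation

A tree pays once to collect the average and once to disseminate it. We perform both tasks with the same symbols. Device $N$ acts as the root and sends finished entries of the average at full amplitude. The other devices add their unfinished entries at a small amplitude $\delta$.

The root knows the strong layer and subtracts it. The other devices read the strong layer and treat the weak one as an error. The total error is of order $\delta+\sigma/\delta$, which explains the threshold $\sigma\approx\varepsilon^2$.

### A. Proposed Scheme on a Ring

Suppose that $N\to1\to\cdots\to N-1\to N$ is a ring in $\mathcal G$. Let $w_i(t)$ be the $t$-th entry of $\mathbf w_i$, and set $w_i(k+1)=0$ and $a_0=0$. One symbol travels around the ring in laps $t=0,\dots,k$.

1. The root sends $a_t/2$.
2. Device $i<N$ receives $y_{i,t}$ and forwards $y_{i,t}+\frac{\delta}{2N}w_i(t+1)$. If $t\ge1$, it outputs $\hat w_i(t)=2y_{i,t}$.
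3. If $t<k$, the root receives $y_{N,t}$ and outputs $\hat w_N(t+1)=a_{t+1}$, where
$$a_{t+1}=\frac{2y_{N,t}-a_t}{\delta}+\frac{w_N(t+1)}N.$$

The first symbol of lap $0$ is omitted, with $y_{1,0}=0$. The last symbol of lap $k$ is also omitted.

*Theorem 3: Let $0<\varepsilon\le\frac12$, $\delta=\varepsilon/2$ and $\sigma\le\varepsilon^2/(5\sqrt N)$. The ring scheme satisfies (2) and (3) with $N(k+1)-2$ symbols. If $\varepsilon<1/N$, this number is the minimum possible.*

*Proof: See Appendix C.* ∎

Corollary 2 of [1] states that the MST is cheaper than Ring-AllReduce. With two layers, each ring link carries only about one vector. The order is then reversed, for large $k$, whenever the ring weighs less than $2E_{\rm MST}$.

### B. Proposed Scheme on General Networks

The optimum of (5) may be fractional and cheaper than every tour, so circulating a symbol is not enough in general. We give the construction for an arbitrary linear channel.

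In one *frame*, each device $j$ sends a vector $\mathbf x_j$, and each device $i$ receives

$$\mathbf y_i=\sum_j\mathbf H_{ij}\mathbf x_j+\sigma\boldsymbol\xi_i.$$

The vector lengths may differ among devices, and the noise entries are as in (1). Let $\mathbf H_{U',U}$ be the submatrix of $\mathbf H=(\mathbf H_{ij})$ with receivers in $U'$ and senders in $U$. We assume that, for an integer $q\ge1$,

$$\operatorname{rank}\mathbf H_{\mathcal V\setminus U,\,U}\ge q,\qquad\forall\,\emptyset\ne U\subsetneq\mathcal V. \tag{7}$$

To recover the model of Section II, take a rational $K$ satisfying (5a), and choose $q$ so that every $qK_{ij}$ is an integer. Let a frame consist of $qK_{ij}$ separate symbols from $i$ to $j$. The rank in (7) is then the number of symbols leaving $U$, so (7) holds.

In frame $t=0,1,\dots$, device $i$ sends

$$\mathbf x_i(t)=\mathbf G_i\mathbf y_i(t-1)+\mathbf B_i\mathbf u_i(t), \tag{8}$$

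where $\mathbf y_i(-1)=\mathbf 0$, $\mathbf G_N=\mathbf 0$, and $\mathbf u_i(t)\in\mathbb R^q$ is the signal it injects. It records $\mathbf C_i\mathbf y_i(t)\in\mathbb R^q$.

We identify a sequence $\mathbf u(t)$ with the series $\sum_t\mathbf u(t)z^t$. With $\mathbf G=\operatorname{diag}(\mathbf G_i)$, the $q\times q$ transfer matrix from $\mathbf u_j$ to $\mathbf C_i\mathbf y_i$ is

$$\boldsymbol\Phi_{ij}(z)=\mathbf C_i\big[(\mathbf I-z\mathbf H\mathbf G)^{-1}\mathbf H\big]_{ij}\mathbf B_j.$$

The next lemma says that one choice of relay matrices serves both layers.

*Lemma 3: Under (7), there are real matrices $\mathbf G_i,\mathbf B_i,\mathbf C_i$, with $\mathbf G_N=\mathbf 0$ and $\|\mathbf H\mathbf G\|<1$, such that $\boldsymbol\Phi_{Ni}(z)$ and $\boldsymbol\Phi_{iN}(z)$ are invertible for all $i<N$ and all $|z|=1$.*

*Proof: See Appendix G.* ∎

Fix such matrices, and define

$$\chi=\det(\mathbf I-z\mathbf H\mathbf G),\qquad f=\chi\prod_{j<N}\det(\chi\boldsymbol\Phi_{Nj}),$$

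$$\mathbf L_j=f\boldsymbol\Phi_{Nj}^{-1}\ \ (j<N),\qquad\mathbf M_i=zf\boldsymbol\Phi_{iN}\ \ (i<N),\qquad\mathbf M_N=zf\mathbf I.$$

By the adjugate formula, every $\chi\boldsymbol\Phi_{ij}$ is polynomial in $z$, and hence so are $f$, $\mathbf L_j$ and $\mathbf M_i$. Let $d$ be the largest degree of the $\mathbf M_i$. The scheme also uses a constant gain $\gamma>0$, which is fixed in Appendix D.

---

**Algorithm 1: Two-layer aggregation**

1. Each device splits $\mathbf w_i$ into $\ell=\lceil k/q\rceil$ blocks of length $q$, padding with zeros. It regards them as the coefficients of a polynomial of degree less than $\ell$.
2. The devices run (8) for $\ell+d$ frames. Device $j<N$ injects $\mathbf u_j=\frac{\gamma\delta}N\mathbf L_j\mathbf w_j$. The root injects
$$\mathbf u_N=z\Big(\frac{\mathbf C_N\mathbf y_N-\boldsymbol\Phi_{NN}\mathbf u_N}{\delta}+\frac\gamma Nf\mathbf w_N\Big). \tag{9}$$
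3. Device $i<N$ outputs the polynomial $\hat{\mathbf w}_i$ of degree less than $\ell$ for which $\gamma\mathbf M_i\hat{\mathbf w}_i$ is closest to $\mathbf C_i\mathbf y_i$ in least squares. The root does the same with $\mathbf u_N$ in place of $\mathbf C_N\mathbf y_N$. The padding is discarded.

---

Because of the factor $z$, rule (9) computes $\mathbf u_N(t)$ from earlier frames only.

*Theorem 4: Under (7), there are constants $\gamma>0$ and $c_0\ge1$, depending only on $\mathbf H$ and $q$, with the following property. For all $k\ge1$, $\delta\in(0,1]$ and $\sigma\ge0$, and every input with $W=\max_j\|\mathbf w_j\|^2$, Algorithm 1 uses $\lceil k/q\rceil+d$ frames and satisfies, for every $i$,*

$$\mathbb E\|\hat{\mathbf w}_i-\bar{\mathbf w}\|^2\le c_0\Big(\delta^2W+\frac{k\sigma^2}{\delta^2}\Big),\qquad\sum_t\mathbb E\|\mathbf x_i(t)\|^2\le\frac W4+c_0\frac{k\sigma^2}{\delta^2}. \tag{10}$$

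*Conversely, if some cut has rank $q$, then every linear scheme satisfying (3) with $\varepsilon<1/N$ uses at least $k/q$ frames.*

*Proof: See Appendix D.* ∎

The number of frames does not depend on the accuracy. A smaller error only calls for a smaller $\delta$ and more precise symbols.

### C. Solution of (4)

Let $S=2E_{\rm MST}-E_{\rm HK}$ be the largest saving that Theorem 1 permits. Combining the preceding bounds gives the main result.

*Theorem 5: For every network, there are constants $c,C>0$ such that the following holds for $0<\varepsilon\le\frac12N^{-3/2}$. If $0\le\sigma\le c\varepsilon^2$, then*

$$E^*(\varepsilon,\sigma)=E_{\rm HK}. \tag{11}$$

*If $c\varepsilon^2\le\sigma\le c\varepsilon$, then*

$$c^2S\,\frac{\varepsilon^4}{\sigma^2}\ \le\ 2E_{\rm MST}-E^*(\varepsilon,\sigma)\ \le\ CS\,\frac{\varepsilon^4}{\sigma^2}. \tag{12}$$

*Finally, $E^*(0,0)=2E_{\rm MST}$.*

*Corollary 1: For $\sigma=\varepsilon^\alpha$,*

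$$\lim_{\varepsilon\to0}E^*(\varepsilon,\varepsilon^\alpha)=\begin{cases}2E_{\rm MST},&1<\alpha<2,\\ E_{\rm HK},&\alpha>2.\end{cases}$$

*The same limits hold if (2) and (3) are required only on average, over inputs with independent entries of mean zero and variance one.*

*Proof: See Appendix E.* ∎

With noiseless symbols, the minimum energy is therefore constant for all small $\varepsilon>0$ and jumps by $S$ at $\varepsilon=0$. With noisy symbols, the whole transition takes place at double precision.

Theorem 4 also controls each link separately, which matters when devices have their own budgets.

*Corollary 2: For every rational $K$ satisfying (5a), there is $c>0$ such that the loads $(1+\mathcal O(1/k))K_{ij}$ are attainable under (2) and (3) whenever $0<\varepsilon\le1$ and $\sigma\le c\varepsilon^2$.*

*Corollary 3: Suppose that every symbol is heard by all neighbors of its sender, with nonzero gains. Then there is $c>0$ such that $k+d$ symbols per device suffice for (2) and (3) whenever $0<\varepsilon\le1$ and $\sigma\le c\varepsilon^2$.*

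*Proof: See Appendix E.* ∎

*Remark 2:* By Theorem 1 and Corollary 2, the closure of the set of loads attainable with sufficient precision is exactly the polyhedron (5a). Individual energy and airtime budgets are linear in the loads, so they only add constraints to the linear program (5). Corollary 3 says that the traffic of a single gossip round suffices for any consensus error, on any connected topology.

## V. Numerical Examples

The values in this section are computed from the theorems. No simulations are reported.

*1) Energy:* Table I uses unit link energies. Its first row covers the topologies simulated in [1], each of which contains a ring through all devices. There $E_{\rm HK}=N$, because the ring is feasible and the single-device cuts force a total load of $N$.

**Table I: Energy of one aggregation as $k\to\infty$**

| Topology | $N$ | Tree, $2E_{\rm MST}$ | Best closed walk | Optimum, $E_{\rm HK}$ |
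|---|---|---|---|---|
| Ring, quasi-ring, two-column grid | 20 | 38 | 20 | 20 |
| Any tree | 20 | 38 | 38 | 38 |
| Petersen graph | 10 | 18 | 11 | 10 |

The Petersen graph is 3-regular and 3-edge-connected, so $K_{ij}=1/3$ is feasible and has cost $10$. It has no Hamiltonian cycle. Thus Algorithm 1 can be strictly cheaper than circulating a symbol along any route.

*2) Precision:* Take $N=20$ and $\varepsilon=0.05$, two values used in [1]. Theorem 3 applies when $\sigma\le1.1\times10^{-4}$. Dithered rounding with step $2^{-12}$ has $\sigma=2^{-12}/\sqrt{12}<7.1\times10^{-5}$. At this precision, the ring scheme sends about 47% fewer symbols than the tree for large $k$.

## VI. Conclusions

We have determined how a consensus error affects the energy of linear aggregation in DFL. Twice the MST is asymptotically optimal below double precision, and the Held–Karp bound is optimal above it. The optimal scheme carries collection and dissemination in the same symbols, and it attains the cut-set bound on every linear channel.

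The result has two limitations. First, it counts symbols of a given precision. A digital scheme that shortens its words, or packs several numbers into one word, lies outside the model and can be cheaper. Second, the precision constant is explicit only for rings. Whether it can be made inverse polynomial in $N$ on every network remains open.

## Appendix A: Proof of Theorem 1

For a linear scheme, removing the noise does not increase the mean squared error. It therefore suffices to treat noiseless schemes with continuous encoders. We use the Borsuk–Ulam theorem: a continuous map from a sphere centered at the origin of $\mathbb R^k$ to $\mathbb R^m$, with $m<k$, takes the same value at some pair of antipodal points.

Suppose that fewer than $k$ symbols leave a set $U$. Choose $j\in U$ and $i\notin U$. Let $\mathbf w_j$ range over the sphere of radius $\sqrt k$, and set all other inputs to zero. For some $\mathbf w$, the symbols leaving $U$ are the same for $\mathbf w_j=\mathbf w$ and $\mathbf w_j=-\mathbf w$. These symbols determine everything held outside $U$, so $\hat{\mathbf w}_i$ is the same in both cases. The two averages are at distance $2\sqrt k/N>2\varepsilon\sqrt k$, which contradicts (3). This proves (5a).

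For the count, note that the first $N-2$ transmissions cannot connect all devices. Hence each device $i$ has some $j\ne i$ such that the values $i$ has received by then do not depend on $\mathbf w_j$. Applying the same argument to the values that $i$ receives later shows that there are at least $k$ of them. Summing over $i$ gives $n\ge N-2+Nk$.

## Appendix B: Proof of Theorem 2

We may assume that the energy is at most $2E_{\rm MST}$. Then $\nu\triangleq n/k\le2E_{\rm MST}/E_{\min}$.

*Step 1: An identity for linear schemes.* Stack the inputs, received values and outputs into vectors. A linear scheme has the form

$$\mathbf y=\mathbf A\mathbf y+\mathbf B\mathbf w+\sigma\boldsymbol\xi,\qquad\hat{\mathbf w}=\mathbf C\mathbf y+\mathbf F\mathbf w,$$

where $\mathbf A$ is strictly lower triangular and $\mathbf F$ is block diagonal. Put

$$\mathbf Q=(\mathbf I-\mathbf A)^{-1}\mathbf B,\qquad\mathbf P=\mathbf C(\mathbf I-\mathbf A)^{-1},\qquad\mathbf T=\mathbf F+\mathbf C\mathbf Q.$$

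Then $\hat{\mathbf w}=\mathbf T\mathbf w+\sigma\mathbf P\boldsymbol\xi$ and $\mathbb E[\mathbf x]=\mathbf Q\mathbf w$. Every $\mathbf w$ with $\|\mathbf w\|^2\le k$ is admissible, so (2) and (3) give

$$\Big\|\mathbf T-\tfrac1N\mathbf 1\mathbf 1^T\otimes\mathbf I_k\Big\|\le\sqrt N\varepsilon,\qquad\sigma^2\|\mathbf P\|_F^2\le Nk\varepsilon^2,\qquad\|\mathbf Q\|^2\le\nu. \tag{13}$$

Give each device $i$ a real label $\lambda_i$. Let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_i)\otimes\mathbf I_k$, $\boldsymbol\Lambda_s=\operatorname{diag}(\lambda_{s(e)})$ and $\boldsymbol\Lambda_r=\operatorname{diag}(\lambda_{r(e)})$. A device only combines values that it holds. Therefore

$$\boldsymbol\Lambda_s\mathbf A=\mathbf A\boldsymbol\Lambda_r,\qquad\boldsymbol\Lambda_s\mathbf B=\mathbf B\boldsymbol\Lambda,\qquad\boldsymbol\Lambda\mathbf C=\mathbf C\boldsymbol\Lambda_r,\qquad\boldsymbol\Lambda\mathbf F=\mathbf F\boldsymbol\Lambda.$$

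The first relation gives $\boldsymbol\Lambda_r-\boldsymbol\Lambda_s=(\mathbf I-\mathbf A)\boldsymbol\Lambda_r-\boldsymbol\Lambda_s(\mathbf I-\mathbf A)$. Using the other three and $\mathbf P\mathbf B=\mathbf C\mathbf Q$, we obtain

$$\mathbf P(\boldsymbol\Lambda_r-\boldsymbol\Lambda_s)\mathbf Q=\mathbf C\boldsymbol\Lambda_r\mathbf Q-\mathbf P\boldsymbol\Lambda_s\mathbf B=\boldsymbol\Lambda\mathbf T-\mathbf T\boldsymbol\Lambda. \tag{14}$$

*Step 2: Restriction to a partition.* Fix a partition into $p\ge2$ parts, and let $m$ be the number of symbols sent between different parts. Use labels that are constant on each part, described by $\boldsymbol\lambda\in\mathbb R^p$. Only these $m$ symbols contribute to (14). Let $\boldsymbol\Delta_{\boldsymbol\lambda}$ be the corresponding $m\times m$ submatrix of $\boldsymbol\Lambda_r-\boldsymbol\Lambda_s$.

Choose one device from each part. Let $\tilde{\mathbf P}$ and $\tilde{\mathbf Q}$ be the restrictions of $N\mathbf P$ and $\mathbf Q$ to these devices and these $m$ symbols. Let $\mathbf D$ be the restriction of $N\mathbf T-\mathbf 1\mathbf 1^T\otimes\mathbf I_k$ to the same devices, and restrict $\boldsymbol\Lambda$ likewise. Then

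$$\tilde{\mathbf P}\boldsymbol\Delta_{\boldsymbol\lambda}\tilde{\mathbf Q}=(\boldsymbol\lambda\mathbf 1^T-\mathbf 1\boldsymbol\lambda^T)\otimes\mathbf I_k+(\boldsymbol\Lambda\mathbf D-\mathbf D\boldsymbol\Lambda). \tag{15}$$

Put $\eta=N^{3/2}\varepsilon\le\frac12$. By (13),

$$\|\mathbf D\|\le\eta,\qquad\sigma^2\|\tilde{\mathbf P}\|_F^2\le k\eta^2,\qquad\|\tilde{\mathbf Q}\|\le\sqrt\nu.$$

The last term of (15) is unchanged when a constant is added to all labels. Centering the labels shows that its norm is at most $(\max_a\lambda_a-\min_a\lambda_a)\eta$.

*Step 3: Three estimates.* Let $\mathcal Z=\{(\mathbf v_1,\dots,\mathbf v_p)\in(\mathbb R^k)^p:\sum_a\mathbf v_a=\mathbf 0\}$, which has dimension $(p-1)k$. Write $\boldsymbol\Delta_a$ for $\boldsymbol\Delta_{\boldsymbol\lambda}$ when $\boldsymbol\lambda$ is the $a$-th unit vector. Then $\|\boldsymbol\Delta_a\|\le1$.

Take $\mathbf v\in\mathcal Z$, and let $\mathbf v_a$ be its longest block. For the $a$-th unit vector, the first term on the right of (15) maps $\mathbf v$ to $-\mathbf 1\otimes\mathbf v_a$, and its transpose maps $\mathbf v$ to $\mathbf 1\otimes\mathbf v_a$. Both vectors have norm at least $\|\mathbf v\|$. Since $\eta\le\frac12$,

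$$\|\tilde{\mathbf Q}^T\boldsymbol\Delta_a\tilde{\mathbf P}^T\mathbf v\|\ge\tfrac12\|\mathbf v\|,\qquad\|\tilde{\mathbf P}\boldsymbol\Delta_a\tilde{\mathbf Q}\mathbf v\|\ge\tfrac12\|\mathbf v\|.$$

Let $\mathbf R$ be the vertical stack of $\tilde{\mathbf P}\boldsymbol\Delta_1,\dots,\tilde{\mathbf P}\boldsymbol\Delta_p$. Each of the $m$ symbols joins exactly two parts, so $\|\mathbf R\|_F^2=2\|\tilde{\mathbf P}\|_F^2$. For all $\mathbf u,\mathbf v\in\mathcal Z$, we have shown that

$$\|\mathbf v\|\le2\sqrt\nu\,\|\tilde{\mathbf P}^T\mathbf v\|,\qquad\|\mathbf u\|\le2\|\mathbf R\tilde{\mathbf Q}\mathbf u\|. \tag{16}$$

Now take $\boldsymbol\lambda=(1,2,\dots,p)$ and write $\boldsymbol\Delta=\boldsymbol\Delta_{\boldsymbol\lambda}$. Every diagonal entry of $\boldsymbol\Delta$ has absolute value at least one. As a bilinear form, the first term on the right of (15) vanishes on $\mathcal Z\times\mathcal Z$. Hence

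$$|\mathbf v^T\tilde{\mathbf P}\boldsymbol\Delta\tilde{\mathbf Q}\mathbf u|\le p\eta\|\mathbf u\|\|\mathbf v\|,\qquad\forall\,\mathbf u,\mathbf v\in\mathcal Z. \tag{17}$$

*Step 4: Counting dimensions.* By (16), the subspaces $\tilde{\mathbf P}^T\mathcal Z$ and $\boldsymbol\Delta\tilde{\mathbf Q}\mathcal Z$ of $\mathbb R^m$ both have dimension $(p-1)k$. Their intersection $\mathcal X$ has dimension $h\ge2(p-1)k-m$.

Let $\mathbf g=\tilde{\mathbf P}^T\mathbf v=\boldsymbol\Delta\tilde{\mathbf Q}\mathbf u\in\mathcal X$, with $\mathbf u,\mathbf v\in\mathcal Z$, and put $\mathbf b=\boldsymbol\Delta^{-1}\mathbf g$. By (17) and (16),

$$\|\mathbf g\|^2\le p\eta\|\mathbf u\|\|\mathbf v\|\le4p\eta\sqrt\nu\,\|\mathbf R\mathbf b\|\,\|\mathbf g\|.$$

Thus $\|\mathbf b\|\le\|\mathbf g\|\le4p\eta\sqrt\nu\,\|\mathbf R\mathbf b\|$ for every $\mathbf b\in\boldsymbol\Delta^{-1}\mathcal X$. Squaring and summing over an orthonormal basis of that subspace gives

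$$h\le32p^2\eta^2\nu\|\tilde{\mathbf P}\|_F^2. \tag{18}$$

If $\varepsilon=0$, then $h=0$ and $m\ge2(p-1)k$. If $\sigma>0$, then $h\le32p^2\nu N^6k\varepsilon^4/\sigma^2$. Since $p^2\le2(p-1)N$, this gives

$$m\ge2(p-1)k\big(1-32N^7\nu\,\varepsilon^4/\sigma^2\big).$$

Lemma 1 and the bound on $\nu$ finish the proof.

## Appendix C: Proof of Theorem 3

Let $\zeta_{i,t}$ be the sum of the noise variables of lap $t$ up to reception at device $i$. Its variance is at most $N$, and different laps are independent. By construction,

$$2y_{i,t}=a_t+\frac\delta N\sum_{j<i}w_j(t+1)+2\sigma\zeta_{i,t},\qquad a_{t+1}=\bar w(t+1)+\frac{2\sigma}{\delta}\zeta_{N,t}.$$

Since $\|\frac1N\sum_{j<i}\mathbf w_j\|\le\sqrt k$, every device has

$$\frac1k\mathbb E\|\hat{\mathbf w}_i-\bar{\mathbf w}\|^2\le\delta^2+\frac{4N\sigma^2}{\delta^2}+4N\sigma^2\le\Big(\frac14+\frac{16}{25}+\frac1{25}\Big)\varepsilon^2<\varepsilon^2.$$

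The mean of the sequence sent by any device has norm at most $\frac12(1+\delta)\sqrt k\le\frac58\sqrt k$. Each symbol has variance at most $N\sigma^2(1+\delta^{-2})\le\frac1{16}$. Every device sends at least $k$ symbols, so (2) holds.

There are $k+1$ laps with two symbols omitted, which gives the count. Minimality follows from Theorem 1.

## Appendix D: Proof of Theorem 4

All identities below hold modulo $z^{\ell+d}$. With $\mathbf B=\operatorname{diag}(\mathbf B_i)$, rule (8) gives

$$\mathbf y=(\mathbf I-z\mathbf H\mathbf G)^{-1}(\mathbf H\mathbf B\mathbf u+\sigma\boldsymbol\xi),\qquad\mathbf x=z\mathbf G\mathbf y+\mathbf B\mathbf u. \tag{19}$$

Hence $\mathbf C_i\mathbf y_i=\sum_j\boldsymbol\Phi_{ij}\mathbf u_j+\sigma\boldsymbol\zeta_i$, where $\boldsymbol\zeta_i=\mathbf C_i[(\mathbf I-z\mathbf H\mathbf G)^{-1}\boldsymbol\xi]_i$. Since $\boldsymbol\Phi_{Nj}\mathbf L_j=f\mathbf I$, rule (9) becomes

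$$\mathbf u_N=\gamma\mathbf M_N\bar{\mathbf w}+\frac\sigma\delta z\boldsymbol\zeta_N. \tag{20}$$

Therefore, for $i<N$,

$$\mathbf C_i\mathbf y_i=\gamma\mathbf M_i\bar{\mathbf w}+\frac{\gamma\delta}N\sum_{j<N}\boldsymbol\Phi_{ij}\mathbf L_j\mathbf w_j+\frac\sigma\delta z\boldsymbol\Phi_{iN}\boldsymbol\zeta_N+\sigma\boldsymbol\zeta_i. \tag{21}$$

Because $\|\mathbf H\mathbf G\|<1$, every filter in (19)–(21) is analytic on a neighborhood of the closed unit disk. By Parseval's identity, its norm on truncated sequences is at most its maximum norm on the unit circle. These bounds do not depend on $k$, $\delta$, $\sigma$ or $\gamma$. Also, $\mathbb E\|\boldsymbol\xi\|^2=\mathcal O(\ell+d)=\mathcal O(k)$.

*Power.* By (19), (20) and $\delta\le1$, the mean of $\mathbf x$ has squared norm at most $c_1\gamma^2W$, where $c_1>0$ is a constant independent of $\gamma$. The total variance of $\mathbf x$ is $\mathcal O(k\sigma^2/\delta^2)$. Fixing $\gamma=1/(2\sqrt{c_1})$ gives the second bound in (10).

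*Error.* By Lemma 3, $\chi$ and $f$ have no zeros on the unit circle, and every $\mathbf M_i$ is invertible there. Let $\mu>0$ be the minimum, over $i$ and $|z|=1$, of the smallest singular value of $\mathbf M_i(z)$.

If $\mathbf v$ has degree less than $\ell$, then $\mathbf M_i\mathbf v$ has degree less than $\ell+d$, so it is not truncated. Parseval's identity gives $\|\mathbf M_i\mathbf v\|\ge\mu\|\mathbf v\|$. The least-squares decoder is therefore a linear left inverse of $\gamma\mathbf M_i$, with norm at most $1/(\gamma\mu)$.

This decoder maps the first term of (20) or (21) to $\bar{\mathbf w}$. The remaining terms have a mean of squared norm $\mathcal O(\delta^2W)$ and total variance $\mathcal O(k\sigma^2/\delta^2)$. This gives the first bound in (10).

*Converse.* Suppose that the cut $U$ has rank $q$. In each frame, $U$ affects the other devices only through $\mathbf H_{\mathcal V\setminus U,U}\,\mathbf x_U$, which lies in a fixed space of dimension $q$. With fewer than $k/q$ frames, these vectors are described by fewer than $k$ real numbers. The antipodal argument of Appendix A then contradicts (3).

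## Appendix E: Proofs of Theorem 5 and Corollaries 1–3

*Theorem 5.* First consider the tree scheme with gain $g=1/(2\sqrt N)$. Each device adds $g\mathbf w_i/N$ to the vectors received from its children and sends the sum to its parent. The root's sum is forwarded down the tree, and each device divides it by $g$.

A device sends at most $N$ vectors. Each has a mean of squared norm at most $g^2W$, and variance at most $2N\sigma^2$ per entry. Thus the squared error is at most $8N^2k\sigma^2$, and the left side of (2) is at most $W/4+2N^2k\sigma^2$. Taking $\sigma=0$ and using Theorem 2 gives $E^*(0,0)=2E_{\rm MST}$.

Next, let $K$ be an optimal vertex of (5), which is rational. Form the frame described after (7). Enlarge $c_0$ so that $c_0\ge8N^2$, and put

$$c=\frac1{4c_0},\qquad\delta=\frac{\varepsilon}{2\sqrt{c_0}},\qquad\theta=\min\Big\{1,\frac{c^2\varepsilon^4}{\sigma^2}\Big\},$$

with $\theta=1$ when $\sigma=0$. Apply Algorithm 1 to $\lfloor\theta k\rfloor$ entries and the tree scheme to the rest. For $\sigma\le c\varepsilon$ and $\varepsilon\le1$, the squared error is at most

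$$k\Big(c_0\delta^2+\frac{c_0\theta\sigma^2}{\delta^2}+c_0\sigma^2\Big)\le k\varepsilon^2\Big(\frac14+\frac14+\frac1{16}\Big).$$

The left side of (2) is at most $k(\frac12+\frac14+\frac1{16})<k$, and every device sends at least $k$ symbols. The combined scheme is therefore feasible. Its energy is at most

$$\theta E_{\rm HK}+2(1-\theta)E_{\rm MST}+\mathcal O(1/k)=2E_{\rm MST}-\theta S+\mathcal O(1/k).$$

For $\sigma\le c\varepsilon^2$ we have $\theta=1$, and Theorem 1 gives (11). For $\sigma\ge c\varepsilon^2$ we obtain the left inequality of (12). The right inequality follows from Theorem 2 if $S>0$, and from Theorem 1 if $S=0$.

*Corollaries 2 and 3.* The calculation with $\theta=1$ applies to every rational $K$ satisfying (5a). The loads are $(\lceil k/q\rceil+d)qK_{ij}/k$, which proves Corollary 2.

For Corollary 3, let a frame consist of one broadcast symbol from each device. Since $\mathcal G$ is connected, (7) holds with $q=1$, and the same calculation applies.

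*Corollary 1.* The first statement follows from (11) and (12). Now consider random inputs. The upper bounds above are linear in $W$, and $\mathbb E[W]\le Nk$. It therefore suffices to run the same schemes on $\mathbf w_i/\sqrt N$ with target error $\varepsilon/\sqrt N$, and to rescale the outputs.

For the cut bound, suppose that $m$ symbols leave $U$. For $j\in U$ and $i\notin U$, the block $\mathbf T_{ij}$ has rank at most $m$. Hence

$$(k-m)/N^2\le\|\mathbf T_{ij}-\mathbf I/N\|_F^2\le k\varepsilon^2.$$

The energy is thus at least $(1-N^2\varepsilon^2)E_{\rm HK}$.

For the precision bound, we follow Appendix B. The bound on $\tilde{\mathbf P}$ is unchanged, but we now only know that $\|\mathbf D\|_F^2\le k\eta^2$ and $\|\tilde{\mathbf Q}\|_F^2\le k\nu$. Fix $\beta>0$. By the singular value decomposition, write $\mathbf D=\mathbf D_1+\mathbf D_2$ and $\tilde{\mathbf Q}=\mathbf Q_1+\mathbf Q_2$, where

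$$\|\mathbf D_1\|\le\eta/\sqrt\beta,\qquad\|\mathbf Q_1\|^2\le\nu/\beta,\qquad\operatorname{rank}\mathbf D_2,\ \operatorname{rank}\mathbf Q_2\le\beta k.$$

Let $\mathbf J_a=\boldsymbol\Lambda\mathbf D_2-\mathbf D_2\boldsymbol\Lambda$ for the $a$-th unit label vector. Restrict $\mathbf u\in\mathcal Z$ by $\mathbf J_a\mathbf u=\mathbf 0$ for all $a$. Restrict $\mathbf v\in\mathcal Z$ by $\mathbf J_a^T\mathbf v=\mathbf 0$ and $\mathbf Q_2^T\boldsymbol\Delta_a\tilde{\mathbf P}^T\mathbf v=\mathbf 0$ for all $a$. These two subspaces of $\mathcal Z$ have codimensions at most $2p\beta k$ and $3p\beta k$.

If $\eta/\sqrt\beta\le\frac12$, then (16) and (17) hold on these subspaces, with $\eta/\sqrt\beta$ and $\nu/\beta$ in place of $\eta$ and $\nu$. Step 4 then gives, for the number $m$ of symbols between different parts,

$$\frac mk\ge2(p-1)-5p\beta-\frac{32p^2\nu N^6}{\beta^2}\cdot\frac{\varepsilon^4}{\sigma^2}.$$

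For $\alpha<2$, the last term tends to zero as $\varepsilon\to0$, uniformly in $k$. Applying Lemma 1 and then letting $\beta\to0$ finishes the proof.

## Appendix F: Proofs of Lemmas 1 and 2

For $t\ge0$, let $p(t)$ be the number of components formed by the links of energy at most $t$. By Kruskal's algorithm, the MST has exactly $p(t)-1$ links of energy greater than $t$. Every link between two components has energy greater than $t$. Hence

$$\sum_{(i,j)}E_{ij}K_{ij}=\int_0^\infty\sum_{E_{ij}>t}K_{ij}\,dt\ge\beta\int_0^\infty(p(t)-1)\,dt=\beta E_{\rm MST}.$$

This proves Lemma 1.

Under (5a), the load between the parts of a partition is at least $p\ge\frac N{N-1}(p-1)$. Lemma 1 then gives the first inequality of Lemma 2. Unit load in both directions of the MST gives the second.

Let $D_{ij}$ be the energy of the MST path from $i$ to $j$. If $E_{ij}<D_{ij}$ for some link, put unit load in one direction around the cycle formed by that link and the path. Put unit load in both directions on the other tree links. This satisfies (5a) and costs $2E_{\rm MST}-D_{ij}+E_{ij}<2E_{\rm MST}$.

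If instead $E_{ij}\ge D_{ij}$ for every link, then $\sum E_{ij}K_{ij}\ge\sum D_{ij}K_{ij}$. The latter sum counts the energy of each tree link, multiplied by the total load across the cut that this link defines. By (5a), that load is at least two. Hence $E_{\rm HK}\ge2E_{\rm MST}$.

## Appendix G: Proof of Lemma 3

*Step 1: A rank fact.* Suppose that $[\mathbf A\ \ \mathbf B]$ and $[\mathbf A^T\ \ \mathbf C^T]$ both have rank at least $q$. We claim that $\operatorname{rank}(\mathbf A+\mathbf B\mathbf X\mathbf C)\ge q$ for all $\mathbf X$ outside a proper algebraic set.

Choose $\mathbf X$ so that $\mathbf A'=\mathbf A+\mathbf B\mathbf X\mathbf C$ has maximum rank. Replacing $\mathbf A$ by $\mathbf A'$ leaves the two assumed ranks unchanged. If $\operatorname{rank}\mathbf A'<q$, then some column $\mathbf b$ of $\mathbf B$ lies outside the column space of $\mathbf A'$, and some row $\mathbf c$ of $\mathbf C$ lies outside its row space. Then $\mathbf A'+\mathbf b\mathbf c$ has larger rank, a contradiction. Thus some $q\times q$ minor is a nonzero polynomial in $\mathbf X$, which proves the claim.

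*Step 2: Removing one relay.* Write $\mathbf H^{\mathbf G}=(\mathbf I-\mathbf H\mathbf G)^{-1}\mathbf H$. Since

$$\mathbf I-\mathbf H(\mathbf G+\mathbf G')=(\mathbf I-\mathbf H\mathbf G)(\mathbf I-\mathbf H^{\mathbf G}\mathbf G'),$$

we have $\mathbf H^{\mathbf G+\mathbf G'}=(\mathbf H^{\mathbf G})^{\mathbf G'}$ whenever both factors are invertible.

Call a channel $\mathbf H'$ *good on* $\mathcal S\subseteq\mathcal V$ if $\operatorname{rank}\mathbf H'_{U',U}\ge q$ for every partition of $\mathcal S$ into nonempty sets $U,U'$. Suppose that $\mathbf H'$ is good on $\mathcal S$, where $|\mathcal S|\ge3$, and let $v\in\mathcal S$. If $\mathbf G'$ has only one nonzero block $\mathbf G_v$, and this block is small, the Neumann series gives

$$(\mathbf H')^{\mathbf G'}=\mathbf H'+\mathbf H'_{\mathcal V,v}\,\mathbf X\,\mathbf H'_{v,\mathcal V},\qquad\mathbf X=\mathbf G_v(\mathbf I-\mathbf H'_{vv}\mathbf G_v)^{-1}.$$

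Every sufficiently small $\mathbf X$ arises in this way, from $\mathbf G_v=(\mathbf I+\mathbf X\mathbf H'_{vv})^{-1}\mathbf X$.

For a partition $U,U'$ of $\mathcal S\setminus\{v\}$, the new cut matrix is $\mathbf H'_{U',U}+\mathbf H'_{U',v}\mathbf X\mathbf H'_{v,U}$. Both $\mathbf H'_{U',\,U\cup\{v\}}$ and $\mathbf H'_{U'\cup\{v\},\,U}$ have rank at least $q$, so Step 1 applies. There are finitely many partitions, so one small $\mathbf X$ works for all of them. The new channel is then good on $\mathcal S\setminus\{v\}$.

*Step 3: One choice for all pairs.* Fix an ordered pair $(i,j)$ of distinct devices, one of which is $N$. By (7), $\mathbf H$ is good on $\mathcal V$. Remove all other devices by Step 2. This yields a block-diagonal $\mathbf G$ with $\mathbf G_N=\mathbf 0$ such that $(\mathbf H^{\mathbf G})_{ij}$ has rank at least $q$. Let $\mathbf C_i$ and $\mathbf B_j$ select a nonsingular $q\times q$ submatrix.

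Thus $\det\boldsymbol\Phi_{ij}(1)$ is a nonzero rational function of the entries of $\mathbf G_1,\dots,\mathbf G_{N-1}$ and of the matrices $\mathbf B_l,\mathbf C_l$. Choose a real point at which $\mathbf I-\mathbf H\mathbf G$ is invertible and all $2(N-1)$ of these functions are nonzero. At this point, each $\det\boldsymbol\Phi_{ij}(z)$ is a nonzero rational function of $z$, so it has finitely many zeros.

Finally, replacing $\mathbf G$ by $\rho\mathbf G$ replaces $z$ by $\rho z$. For all sufficiently small $\rho>0$, we have $\|\rho\mathbf H\mathbf G\|<1$ and none of those zeros has modulus $\rho$. This proves the lemma.
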